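\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pp}{\mathrm{P}}
\newcommand{\PP}{\mathbb{P}_\theta}
\newcommand{\R}{\mathbb{R}}

\title{Oracle estimation and uncertainty quantification for possibly
sparse quantiles from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the \emph{many quantiles + noise} model, Belitser, Serra and Vegelien
showed that a penalized projection estimator attains the oracle rate, and
that a ball of oracle size around it covers the truth under the excessive
bias restriction (EBR). We give a short, self-contained proof of both
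results. Up to an additive constant, the empirical quantile loss of a
sparsity pattern differs from its true loss by at most the $\ell_1$-norm of
the noise on that pattern. After one union bound, this gives an oracle
inequality with leading constant one, from which the estimation, size and
coverage relations are read off with explicit constants.
\end{abstract}

\section{Introduction}

Recovering a sparse vector from noisy observations of its coordinates is a
basic problem of high-dimensional statistics. For Gaussian noise, adaptive
estimators are available through penalization \cite{BM}, empirical Bayes
thresholding \cite{JS} and control of the false discovery rate \cite{ABDJ}.
\emph{Uncertainty quantification} is harder, because uniform coverage and
adaptive size are in general incompatible; cf.\ \cite{Li}, \cite{Baraud}.
One remedy is to ask for coverage only at parameters satisfying the
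\emph{excessive bias restriction} (EBR); see \cite{B17}, \cite{BN19},
\cite{BN20} for the $\ell_2$-loss.

Belitser, Serra and Vegelien \cite{BSV} carried this program over to
quantiles. The data are $X=(X_1,\ldots,X_n)$, and the target is the vector
$\theta$ of their $\tau$-quantiles. The formulation is \emph{robust}, since
neither normality nor independence is required. It is also \emph{local},
since the benchmark is the oracle rate of the individual $\theta$. The two
theorems of \cite{BSV} make three claims: the loss of a penalized estimator
is at most of the order of the oracle rate, so is a data-driven radius, and
the resulting ball covers $\theta$ under EBR.

The argument in \cite{BSV} is the only earlier proof of these claims known
to us. It starts from a union bound and adds a separate tail estimate for
each claim, splitting probabilities along four events and tuning seven
auxiliary constants. For coverage, it compares the selected pattern with
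its union with the oracle pattern, which calls for subadditivity and
monotonicity of the penalty. The present note simplifies this as follows.
\begin{itemize}
\item
The selection criterion is compared directly with the loss of the
estimator, one coordinate at a time. On a single event, this gives one
inequality, \eqref{key} below, which bounds the loss and the radius
together.
\item
The bias enters that inequality with coefficient one, so it cancels against
the bias in the definition of the oracle. This proves coverage without an
auxiliary pattern, structural properties of the penalty, or a further
probability estimate.
\item
The condition on the noise is used once, there are no case distinctions,
and the exponent in the probability bounds can be prescribed.
\end{itemize}

The ingredients are not new. That a penalty dominating the gap between
empirical and true loss yields an oracle inequality with constant one is a
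standard principle of complexity regularization; see \cite{BBL},
\cite{Bartlett}. The union bound over patterns is classical \cite{BM}. Both
it and the use of the triangle inequality for the quantile loss appear in
\cite{BSV}, in displays (20) and (10). Obtaining coverage from a lower bound
on the selected complexity, by means of the optimality of the oracle, is the
strategy of \cite{BN19}, \cite{BN20}, \cite{BSV}. Our cancellation is the
familiar argument that a heavier penalty selects a smaller model. The
contribution here is the reduction of all three claims to \eqref{key}. No
result from these papers is used in the proofs.

Section \ref{sec_prelim} describes the model and the procedure. Section
\ref{sec_main} states the theorems and relates them to their formulation in
\cite{BSV}. Section \ref{sec_proofs} contains the proofs.

\section{Robust model formulation and preliminaries}
\label{sec_prelim}

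The model, conditions and procedure are those of \cite{BSV}. Fix
$\tau\in(0,1)$ and write $[n]=\{1,\ldots,n\}$. For an unknown
$\theta\in\R^n$, the observations are
\[
X_i=\theta_i+\xi_i,\qquad \PP(\xi_i\le 0)=\tau,\qquad i\in[n].
\]
The $\xi_i$ may be dependent, and their joint law may vary with $\theta$.

For a vector or scalar $x$, let $|x|$ be its $\ell_1$-norm. The
\emph{quantile loss} is
\[
\rho(x)=\sum_i x_i\big(\tau-1\{x_i\le0\}\big)
=\sum_i\max\{\tau x_i,(\tau-1)x_i\}.
\]
With $\tau_0=\min\{\tau,1-\tau\}$, the second expression shows that
\begin{equation}
\label{rho}
\rho(x+y)\le\rho(x)+\rho(y),\qquad
\rho(x)+\rho(-x)=|x|,\qquad
\rho(x)\ge\tau_0|x|.
\end{equation}

A \emph{sparsity pattern} is a set $I\subseteq[n]$. Its cardinality is
$|I|$, and its projection is $\Pp_Ix=(x_i1\{i\in I\})_{i\in[n]}$. Put
\[
\lambda(s)=s\log(en/s),\quad \lambda(0)=0,\qquad
p(I)=\big(|I|\,\lambda(|I|)\big)^{1/2}.
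\]
For $s\in[n]$ we have $\binom ns\le(en/s)^s=e^{\lambda(s)}$. Also
$\lambda(s)\ge\lambda(1)=\log(en)$, because $\lambda$ increases on $(0,n]$.

\medskip\noindent
{\sc Condition C1.}
There are $M_\xi,\alpha_\xi,H_\xi>0$ such that, for all $\theta\in\R^n$,
$I\subseteq[n]$ and $M\ge0$,
\[
\PP\big(\rho(\Pp_I\xi)>M_\xi p(I)+|I|^{1/2}M^{1/2}\big)
\le H_\xi e^{-\alpha_\xi M}.
\]

Given $\kappa>0$, let $\hat I$ be any measurable minimizer over
$I\subseteq[n]$ of
\begin{equation}
\label{crit}
\rho(X-\Pp_IX)+\kappa p(I)=\rho(X)-\rho(\Pp_IX)+\kappa p(I).
\end{equation}
The estimator and the radius are
\[
\hat\theta=\Pp_{\hat I}X,\qquad \hat r=p(\hat I).
\]
Given $\varkappa>0$, the \emph{oracle rate} is
\begin{equation}
\label{oracle}
r(\theta)=\min_{I\subseteq[n]}
\big\{\rho(\theta-\Pp_I\theta)+\varkappa p(I)\big\},
\end{equation}
and the \emph{oracle pattern} $I_o=I_o(\theta)$ is any fixed minimizer.

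\section{Main results}
\label{sec_main}

Fix any exponent $m>0$ and set
\[
\kappa_0=\frac{2}{\tau_0}\Big(M_\xi+\sqrt{(m+2)/\alpha_\xi}\,\Big).
\]
The following two statements are Theorems 1 and 2 of \cite{BSV}, with
explicit constants that depend on neither $n$ nor $\theta$.

\begin{theorem}[Estimation]
\label{th1}
Assume Condition C1. Let $\kappa\ge\kappa_0$, $\varkappa>0$ and
$M_1=\max\{1,\frac{3\kappa}{2\varkappa}\}$. Then, for every $\theta\in\R^n$,
\[
\PP\big(\rho(\theta-\hat\theta)>M_1r(\theta)\big)
\le H_\xi e^{-m\lambda(1)}\le H_\xi n^{-m}.
\]
\end{theorem}

For uncertainty quantification, consider the balls
$B(\hat\theta,R)=\{\vartheta\in\R^n:\rho(\vartheta-\hat\theta)\le R\}$.
Coverage is required at parameters whose oracle bias is dominated by their
oracle complexity.

\medskip\noindent
{\sc Condition EBR.}
For $t\ge0$, the class $\Theta_{\rm eb}(t)$ consists of all $\theta\in\R^n$
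with
\[
\rho(\theta-\Pp_{I_o}\theta)\le t\,p(I_o).
\]

\begin{theorem}[Confidence ball]
\label{th2}
Under the assumptions of Theorem \ref{th1}, let $M_2(t)=2t+3\kappa$ and
$M_3=2M_1/\kappa$. Then
\begin{equation}
\label{size}
\sup_{\theta\in\R^n}\PP\big(\hat r>M_3r(\theta)\big)\le H_\xi n^{-m}.
\end{equation}
If $\varkappa\ge3\kappa$, then also, for every $t\ge0$,
\begin{equation}
\label{coverage}
\sup_{\theta\in\Theta_{\rm eb}(t)}
\PP\big(\theta\notin B(\hat\theta,M_2(t)\hat r)\big)\le H_\xi n^{-m}.
\end{equation}
\end{theorem}

Let $\ell_0[s]$ be the set of vectors with at most $s$ nonzero coordinates.
For such a vector, a pattern of size $s$ containing its support shows that
$r(\theta)\le\varkappa s\log^{1/2}(en/s)$. Taking $\varkappa=3\kappa/2$ in
Theorem \ref{th1} and in \eqref{size}, we recover the adaptive bounds of
\cite{BSV} over the sparsity scale.

\begin{corollary}
Assume Condition C1, and let $\kappa\ge\kappa_0$, $s\in[n]$ and
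$\theta\in\ell_0[s]$. Each of the bounds
\[
\rho(\theta-\hat\theta)\le\tfrac{3\kappa}{2}\,s\log^{1/2}(en/s),\qquad
\hat r\le3s\log^{1/2}(en/s)
\]
holds with probability at least $1-H_\xi n^{-m}$.
\end{corollary}

\begin{remark}
In \cite{BSV}, the events in Theorem \ref{th1} and in \eqref{size} are
written with $\ge$. For $\theta\ne0$ we have $r(\theta)>0$, so that version
follows on doubling $M_1$ and $M_3$. For $\theta=0$ we have $r(\theta)=0$
and the events with $\ge$ are certain, so there the inequalities have to be
read as strict.
\end{remark}

\begin{remark}
Theorem 2 of \cite{BSV} is stated for sufficiently large $\kappa$ and
$\varkappa$. Its proof chooses $\varkappa$ after $\kappa$, subject to
$\varkappa>3(\kappa+C_\tau M_\xi+C_\tau)$, where $C_\tau=(1-\tau_0)/\tau_0$.
This implies our condition $\varkappa\ge3\kappa$.

Some such relation is necessary. Suppose $\varkappa\le\kappa$ and
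$\kappa\ge1$. Let all the $\xi_i$ equal one variable $U$, uniform on
$[-\tau,1-\tau]$, and let $\theta_i=\kappa/\tau+\tau/2$ for all $i$. Since
$p(I)\ge|I|$, Condition C1 holds with $M_\xi=1$. Since moreover $p([n])=n$
and $\rho(\theta_i)>\varkappa$, we have $I_o=[n]$ and
$\theta\in\Theta_{\rm eb}(0)$. But if $U<-\tau/2$, then $\rho(X_i)<\kappa$
for all $i$, so $\hat I=\varnothing$ and the ball is $\{0\}$. Thus coverage
fails with probability at least $\tau/2$, for every $n$.
\end{remark}

\section{Proofs}
\label{sec_proofs}

Both theorems are proved on the event
\[
E=\big\{|\Pp_I\xi|\le\tfrac\kappa2\,p(I)\ \text{ for all }I\subseteq[n]\big\}.
\]

\begin{proof}[Proof of Theorem \ref{th1}]
A pattern $I$ violating the bound in $E$ is nonempty and satisfies
$\rho(\Pp_I\xi)>\frac12\tau_0\kappa_0\,p(I)$, by \eqref{rho}. This is the
event in Condition C1 with $M=(m+2)\lambda(|I|)/\alpha_\xi$. Hence
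\begin{equation}
\label{union}
\PP(E^c)\le H_\xi\sum_{s=1}^n\binom ns e^{-(m+2)\lambda(s)}
\le H_\xi\,n\,e^{-(m+1)\lambda(1)}\le H_\xi e^{-m\lambda(1)}.
\end{equation}

Next, for every $I\subseteq[n]$,
\begin{equation}
\label{compare}
\rho(\theta-\Pp_IX)-|\Pp_I\xi|
\;\le\;\rho(\theta)-\rho(\Pp_IX)
\;\le\;\rho(\theta-\Pp_I\theta)+|\Pp_I\xi|.
\end{equation}
Indeed, a coordinate $i\notin I$ contributes $\rho(\theta_i)$ to each of the
three expressions, while for $i\in I$ the relations \eqref{rho} give
\begin{equation}
\label{scalar}
\rho(-\xi_i)-|\xi_i|=-\rho(\xi_i)
\le\rho(\theta_i)-\rho(\theta_i+\xi_i)\le\rho(-\xi_i)\le|\xi_i|.
\end{equation}

Now use in turn the left half of \eqref{compare} at $\hat I$, the fact that
$\hat I$ minimizes \eqref{crit}, and the right half of \eqref{compare} at
$I_o$. Writing $b=\rho(\theta-\Pp_{I_o}\theta)$ for the oracle bias, we
obtain on $E$
\begin{equation}
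\label{key}
\begin{aligned}
\rho(\theta-\hat\theta)+\tfrac\kappa2\,\hat r
&\le\rho(\theta)-\rho(\Pp_{\hat I}X)+\kappa p(\hat I)\\
&\le\rho(\theta)-\rho(\Pp_{I_o}X)+\kappa p(I_o)
\;\le\;b+\tfrac{3\kappa}{2}\,p(I_o).
\end{aligned}
\end{equation}
The last expression is at most $M_1r(\theta)$, since
$r(\theta)=b+\varkappa p(I_o)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By \eqref{union}, it suffices to argue on $E$. There \eqref{key} gives
$\frac\kappa2\hat r\le M_1r(\theta)$, which proves \eqref{size}.

The vector $\theta-\Pp_{\hat I}\theta$ vanishes on $\hat I$ and agrees with
$\theta-\hat\theta$ elsewhere, so
$\rho(\theta-\Pp_{\hat I}\theta)\le\rho(\theta-\hat\theta)$. Taking
$I=\hat I$ in \eqref{oracle} and then using \eqref{key}, we get
\[
b+\varkappa p(I_o)\le\rho(\theta-\hat\theta)+\varkappa\hat r
\le b+\tfrac{3\kappa}{2}\,p(I_o)+\varkappa\hat r.
\]
The bias $b$ cancels, and $\varkappa\ge3\kappa$ leaves $p(I_o)\le2\hat r$.
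If $\theta\in\Theta_{\rm eb}(t)$, then $b\le t\,p(I_o)$, and \eqref{key}
yields
\[
\rho(\theta-\hat\theta)\le\big(t+\tfrac{3\kappa}{2}\big)p(I_o)
\le(2t+3\kappa)\hat r.
\]
This proves \eqref{coverage}.
\end{proof}

\begin{remark}
The theorems in \cite{BSV} leave the threshold for $\kappa$ unspecified, and
we chose $\kappa_0$ to keep the formulas simple. With other constants and
exponents, the same argument covers all $\kappa>M_\xi+\alpha_\xi^{-1/2}$
and, for coverage, all $\varkappa>\kappa+C_\tau M_\xi$. This range includes
the values used in the proofs of \cite{BSV}.

To see this, take $a\in(M_\xi+\alpha_\xi^{-1/2},\kappa)$ and $a'>M_\xi$.
Replace $E$ by the event that $\rho(\Pp_I\xi)\le a\,p(I)$ for all $I$ and
$\rho(\Pp_{I_o}\xi)\le a'p(I_o)$. Put
$2\varepsilon=\alpha_\xi(a-M_\xi)^2-1>0$. As $2\lambda(s)\ge s+\lambda(1)$
for $s\in[n]$, the union bound shows that this event fails with probability
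at most
\[
H_\xi(e^\varepsilon-1)^{-1}e^{-\varepsilon\lambda(1)}
+H_\xi e^{-\alpha_\xi(a'-M_\xi)^2\lambda(1)}.
\]
On this event, the minimality of $\hat I$, the bounds \eqref{scalar} and the
inequality $\rho(-x)\le C_\tau\rho(x)$ give
\begin{align*}
\rho(\theta-\Pp_{\hat I}\theta)+(\kappa-a)\hat r
&\le b+(\kappa+C_\tau a')p(I_o),\\
\rho(\theta-\hat\theta)&\le\rho(\theta-\Pp_{\hat I}\theta)+C_\tau a\,\hat r.
\end{align*}
So the loss and the radius are bounded by a constant times $b+p(I_o)$, which
gives the estimation and size relations. Cancelling $b$ between the first
line and \eqref{oracle} gives
$(\varkappa-\kappa-C_\tau a')p(I_o)\le\varkappa\hat r$. Coverage under EBR
follows when $a'$ is close enough to $M_\xi$.
\end{remark}

\end{document}
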